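\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{^{\top}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\spa}{span}

\title{Probabilistic Linear Solvers: Equivalence by Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian solver for a linear system may place its prior on the solution or on
the inverse of the matrix. Bartels, Cockayne, Ipsen and Hennig proved that, for
matching Gaussian priors and left-multiplied observations, both choices give the
same posterior on the solution. Their proof computes the posterior on the inverse
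with Kronecker algebra. This note proves the full theorem in a few lines and
computes neither posterior: after a change of basis, the matrix observation is the
solution observation together with data that are independent of the solution. The
same principle shortens the proof of their result that a family of symmetric
priors reproduces the conjugate gradient method. That second result turns out to
need a non-breakdown condition, and the priors for which it can be omitted are
determined exactly.

\medskip\noindent
\textbf{Keywords} Probabilistic linear solvers $\cdot$ Gaussian conditioning
$\cdot$ Conjugate gradients
\end{abstract}

\section{Introduction}

Let $A\in\R^{d\times d}$ be invertible, let $\bm b\in\R^d$, and suppose that the
solution $\bm x^*$ of
\begin{equation}\label{eq:system}
  A\bm x^*=\bm b
\end{equation}
is sought. A probabilistic linear solver uses a few matrix--vector products and
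returns a distribution describing what remains unknown about $\bm x^*$. In
\emph{solution-based inference} \citep[SBI;][]{Cockayne2019} the random quantity is
the solution itself. In \emph{matrix-based inference} \citep[MBI;][]{Hennig2015} it
is the inverse of $A$. The main theorem of \citet[Proposition~6]{Bartels2019}
identifies SBI as a special case of MBI.

The proof given there vectorises the inverse and applies the Gaussian conditioning
formula in dimension $d^2$. It then simplifies the mean and covariance with five
Kronecker identities, maps both to $\R^d$, and compares them with the formulae for
SBI. One could instead transpose the known posterior for right-multiplied
observations \citep[Lemma~5]{Bartels2019}, but that only moves the computation into
the cited lemma. I know of no other proof in the literature on linear solvers.

The closest work outside that literature concerns \emph{autokrigeability}. If
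several random fields have a separable covariance and are observed without noise at
the same sites, then the prediction of one field does not use the data on the
others \citep{Helterbrand1994,Wackernagel2003}. \citet{Bonilla2007} describe this
effect for multi-task Gaussian processes, and \citet{OHagan1998} relates
separability to conditional independence. The device used below, which replaces
auxiliary variables by residuals uncorrelated with the target, is also familiar in
geostatistics \citep[e.g.][]{Rivoirard2004}. The device is therefore not new. The
point of this note is that it proves the equivalence of MBI and SBI outright.

The other long proof of \citet{Bartels2019} is that of their Proposition~16, which
extends a result of \citet{Hennig2015} on recovering the conjugate gradient method
(CG) from MBI. It takes three auxiliary lemmas, two of them inductions, and the
closed-form posterior of \citet[Theorem~2.3]{Hennig2015}. \citet{Wenger2020} build
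on the same closed form to recover CG from another class of priors. Such results
descend from the theory of quasi-Newton methods on quadratics
\citep{Huang1970,Nazareth1979}, from which I borrow the standard step that derives
conjugacy from the secant equations. \citet{Kolda1998} and \citet{Forsgren2018}
characterise the quasi-Newton directions that are parallel to those of CG, and the
latter also keep track of the constant of proportionality.

\subsection{Contribution}

\begin{enumerate}
\item The equivalence of MBI and SBI is proved at full strength from one fact: an
independent observation can be ignored (Section~\ref{sec:equivalence}). The proof
also covers singular covariances and linearly dependent search directions.
\item The same fact shows, without the closed-form posterior, that each direction
of the symmetric MBI solver is an explicit multiple of the CG direction
(Section~\ref{sec:right}).
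\item That multiple can vanish, so Proposition~16 of \citet{Bartels2019} is not
true for every parameter choice that it allows. A corrected statement and
$2\times2$ counterexamples are given in Section~\ref{sec:breakdown}.
\end{enumerate}
Section~\ref{sec:pls} is complete in itself. No result of \citet{Bartels2019} is
used in any proof, and their results are numbered as in the arXiv version.
Arithmetic is exact throughout.

\subsection{Notation}

For symmetric positive-definite $M$, put $\inner{\bm u,\bm v}_M=\bm u\T M\bm v$ and
$\|\bm u\|_M^2=\inner{\bm u,\bm u}_M$. The symbols $\|\cdot\|$ and $\perp$ refer to
$M=I$. The random matrix that models $A^{-1}$ is denoted by $H$. For positive
semi-definite $\Sigma_0$ and $W_0$, the statement
$H\sim\N(H_0,\Sigma_0\otimes W_0)$ means that $H$ is Gaussian with mean $H_0$ and
$\cov(H_{ij},H_{k\ell})=[\Sigma_0]_{ik}[W_0]_{j\ell}$. By bilinearity this says
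that
\begin{equation}\label{eq:cov}
  \cov(H\bm u,H\bm v)=(\bm u\T W_0\bm v)\,\Sigma_0
  \qquad\text{for all }\bm u,\bm v\in\R^d .
\end{equation}

\section{Probabilistic Linear Solvers}\label{sec:pls}

This section defines the two forms of inference and proves that they agree. As in
the original theorem, the matrix $S_m\in\R^{d\times m}$ of search directions is
fixed in advance.

\subsection{Background on Gaussian conditioning}

For jointly Gaussian $\xi$ and $\eta$, the law $p(\xi\mid\eta=c)$ is the usual one,
namely the version of the conditional law that is weakly continuous in $c$ on the
support of $\eta$. Continuity makes it unique, so an invertible linear
transformation of the observation does not change it. Observed values are always
taken to lie in the support; Section~\ref{sec:remarks} explains why nothing is lost
by this.

\begin{lemma}\label{lem:drop}
Let $\xi,\eta,\zeta$ be jointly Gaussian, with $\zeta$ uncorrelated with both $\xi$
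and $\eta$. Then $p(\xi\mid\eta=c,\ \zeta=c')=p(\xi\mid\eta=c)$.
\end{lemma}

\begin{proof}
Joint Gaussianity makes $\zeta$ independent of $(\xi,\eta)$. Hence the right-hand
side is a version of the law of $\xi$ given $(\eta,\zeta)$, and it is continuous in
$(c,c')$.
\end{proof}

\subsection{Solution-Based and Matrix-Based Inference}

SBI starts from a prior $\bm x\sim\N(\bm x_0,\Sigma_0)$ and conditions on $m$
projections of Eq.~\eqref{eq:system}:
\begin{equation}\label{eq:sbi}
  S_m\T A\bm x=S_m\T\bm b .
\end{equation}
MBI starts from a prior $H\sim\N(H_0,\Sigma_0\otimes W_0)$. With
\emph{left-multiplied information} it computes $Y_m=A\T S_m$, conditions on
\begin{equation}\label{eq:mbi}
  Y_m\T H=S_m\T ,
\end{equation}
and reports the resulting law of $H\bm b$.

\subsection{Equivalence of MBI and SBI}\label{sec:equivalence}

\begin{proposition}[{\citealp[Proposition~6]{Bartels2019}}]\label{prop:main}
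Let $H\sim\N(H_0,\Sigma_0\otimes W_0)$, where
\[
  H_0\bm b=\bm x_0\qquad\text{and}\qquad \bm b\T W_0\bm b=1 .
\]
Then the law of $H\bm b$ given Eq.~\eqref{eq:mbi} equals the law of
$\bm x\sim\N(\bm x_0,\Sigma_0)$ given Eq.~\eqref{eq:sbi}.
\end{proposition}

\begin{proof}
Put $\bm x=H\bm b$, and let the columns of $V$ be a basis of the hyperplane
$\{\bm v:\bm b\T W_0\bm v=0\}$. By Eq.~\eqref{eq:cov},
$\bm x\sim\N(\bm x_0,\Sigma_0)$ and $HV$ is uncorrelated with $\bm x$. The
hyperplane does not contain $\bm b$, so $[\,\bm b\;\;V\,]$ is invertible.
Multiplying Eq.~\eqref{eq:mbi} on the right by this matrix turns it into the
equivalent pair of observations
\[
  S_m\T A\bm x=S_m\T\bm b
  \qquad\text{and}\qquad
  Y_m\T(HV)=S_m\T V .
\]
By Lemma~\ref{lem:drop} the second can be ignored. The first is
Eq.~\eqref{eq:sbi}.
\end{proof}

\subsection{Remarks}\label{sec:remarks}

The original proof inverts $W_0$ and $Y_m\T\Sigma_0Y_m$. When both are invertible,
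$Y_m\T H$ has the positive-definite covariance $(Y_m\T\Sigma_0Y_m)\otimes W_0$, so
every observed value lies in its support. The proof above therefore covers all the
cases treated there. It also allows either matrix to be singular, as long as the
prior does not rule out the data.

The proof shows where the additional information in MBI goes. Of the $md$ numbers
that MBI observes, $m$ are the data of SBI. The other $m(d-1)$ concern $HV$, the
solutions for other right-hand sides, which the prior makes independent of
$H\bm b$.

\section{Conjugate Gradients}\label{sec:cg}

This section applies Lemma~\ref{lem:drop} to symmetric priors and right-multiplied
information. From here on $A$ is symmetric positive-definite.

\subsection{Background}

Let CG start at $\bm x_0$, with directions $\bm p_1,\bm p_2,\dots$ and residuals
$\bm r_i=A\bm x_i-\bm b$. Put $K_0=\{\bm 0\}$ and
$K_i=\spa(\bm r_0,A\bm r_0,\dots,A^{i-1}\bm r_0)$. The following textbook
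properties hold whenever CG has taken $i$ steps and $\bm r_i\ne\bm0$
\citep[Section~5.1, Theorems~5.2 and~5.3]{Nocedal1999}.
\begin{itemize}
\item The $i$ steps taken form a basis of $K_i$. Moreover $\bm r_i\perp K_i$ and
$K_{i+1}=K_i\oplus\spa(\bm r_i)$.
\item The next step is an exact line search along $\bm p_{i+1}$, which lies in
$-\bm r_i+K_i$ and is $A$-orthogonal to $K_i$.
\end{itemize}
In particular, $\bm p_{i+1}$ spans the $A$-orthogonal complement of $K_i$ in
$K_{i+1}$, and $\bm r_i\T\bm p_{i+1}=-\|\bm r_i\|^2$.

\subsection{Right-multiplied view}\label{sec:right}

Fix $\alpha\neq0$ and $\beta,\gamma\ge0$ with $\beta+\gamma>0$, and put
$W=\beta I+\gamma A^{-1}$. Let $H$ be the symmetric part of a matrix with law
$\N(\alpha I,W\otimes W)$. This is the symmetric Kronecker prior. Its support is
the set of all symmetric matrices, its mean is $H_0=\alpha I$, and
\begin{equation}\label{eq:symcov}
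  \cov(\bm v\T H\bm u,\ \bm w\T H\bm y)
  =\tfrac12\bigl(\inner{\bm v,\bm w}_W\inner{\bm u,\bm y}_W
  +\inner{\bm u,\bm w}_W\inner{\bm v,\bm y}_W\bigr).
\end{equation}
The solver of \citet[Algorithm~1]{Bartels2019} starts at $\bm x_0=\alpha\bm b$. For
$i=1,2,\dots$, and as long as $\bm r_{i-1}=A\bm x_{i-1}-\bm b$ is nonzero, it sets
\begin{equation}\label{eq:alg}
\begin{aligned}
  \bm d_i&=-H_{i-1}\bm r_{i-1}, &\qquad
  \bm s_i&=-\frac{\bm d_i\T\bm r_{i-1}}{\bm d_i\T A\bm d_i}\,\bm d_i,\\
  \bm x_i&=\bm x_{i-1}+\bm s_i, &
  H_i&=\mathbb E[\,H\mid HAS_i=S_i\,].
\end{aligned}
\end{equation}
Here $S_i=[\bm s_1,\dots,\bm s_i]$ is treated as fixed in the conditioning. The
observed value lies in the support because $A^{-1}$ is symmetric. If
$\bm d_i=\bm0$, the step is undefined and the solver is said to \emph{break down}.

\begin{proposition}\label{prop:cg}
Suppose that the first $i\ge0$ steps of Eq.~\eqref{eq:alg} are those of CG and that
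$\bm r_i\neq\bm0$. Write $\bm r_i=A\bm z+\bm u$, where $\bm z\in K_i$ and $\bm u$ is
$W$-orthogonal to $AK_i$. Then
\begin{equation}\label{eq:theta}
  \bm d_{i+1}=\theta_i\,\bm p_{i+1},
  \qquad\text{where}\quad
  \theta_i=\frac{\alpha\|\bm u\|^2-\|\bm z\|_A^2}{\|\bm r_i\|^2}.
\end{equation}
\end{proposition}

\begin{proof}
The columns of $S_i$ span $K_i$. The posterior mean $H_i$ is symmetric and
satisfies
\begin{align}
  H_iA\bm k&=\bm k &&\text{for }\bm k\in K_i,\label{eq:secant}\\
  \bm v\T H_i\bm u&=\alpha\,\bm v\T\bm u
  &&\text{for $\bm v$ that is $W$-orthogonal to }AK_i.\label{eq:untouched}
\end{align}
Indeed, Eq.~\eqref{eq:secant} is the constraint on which $H$ was conditioned. For
Eq.~\eqref{eq:untouched}, the variable $\bm v\T H\bm u$ is uncorrelated with $HAS_i$
by Eq.~\eqref{eq:symcov}, so it keeps its prior mean by Lemma~\ref{lem:drop} with
constant $\eta$.

Let $\bm v\perp K_{i+1}$. Then $\bm v$ is $W$-orthogonal to $AK_i$, because
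$WAK_i=(\beta A+\gamma I)K_i\subseteq K_{i+1}$. Since $\bm z$ and
$\bm u=\bm r_i-A\bm z$ lie in $K_{i+1}$,
\[
  \bm v\T H_i\bm r_i=\bm v\T\bm z+\alpha\,\bm v\T\bm u=0 .
\]
Thus $\bm d_{i+1}\in K_{i+1}$. It is also $A$-orthogonal to $K_i$, since
$\bm k\T AH_i\bm r_i=\bm k\T\bm r_i=0$ for $\bm k\in K_i$. Hence
$\bm d_{i+1}=\theta\bm p_{i+1}$ for some $\theta$, and so
$\bm r_i\T H_i\bm r_i=\theta\|\bm r_i\|^2$. Finally, Eq.~\eqref{eq:untouched} with
$\bm v=\bm u$, Eq.~\eqref{eq:secant} and $\bm r_i\T\bm z=0$ give
\[
  \alpha\|\bm u\|^2=(\bm r_i-A\bm z)\T H_i(\bm r_i-A\bm z)
  =\theta\|\bm r_i\|^2+\|\bm z\|_A^2 .\qedhere
\]
\end{proof}

\subsection{Breakdown}\label{sec:breakdown}

Proposition~16 of \citet{Bartels2019} asserts that Eq.~\eqref{eq:alg} reproduces CG
for all the parameters allowed above. Its proof infers from conjugacy that the new
direction has a nonzero component along the residual. This overlooks the zero
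vector, which is conjugate to everything. Eq.~\eqref{eq:theta} shows how much of
the assertion holds.

\begin{corollary}\label{cor:cg}
Let $\alpha\ne0$ and $\beta,\gamma\ge0$ with $\beta+\gamma>0$.
\begin{enumerate}
\item[(a)] Until it converges or breaks down, the solver in Eq.~\eqref{eq:alg}
produces the CG iterates, and its directions are nonzero multiples of the CG
directions.
\item[(b)] If $\alpha<0$ or $\beta=0$, it never breaks down.
\item[(c)] If $\alpha>0$ and $\beta>0$, it breaks down on some symmetric
positive-definite $2\times2$ system.
\item[(d)] For fixed $A,\bm b,\beta,\gamma$, it breaks down for at most finitely
many $\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) An exact line search is unchanged when its direction is multiplied by a nonzero
scalar, so this follows from Proposition~\ref{prop:cg} by induction. Breakdown
occurs exactly when some $\theta_i$ vanishes.

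(b) If $\alpha<0$ then $\theta_i<0$, since $\bm u$ and $\bm z$ are not both zero. If
$\beta=0$ then $\inner{\bm r_i,A\bm k}_W=\gamma\,\bm r_i\T\bm k=0$ for
$\bm k\in K_i$. Hence $\bm u=\bm r_i$, $\bm z=\bm0$ and $\theta_i=\alpha$.

(c) Let $\bm e_1,\bm e_2$ be the standard basis. Put $a=1/(2\alpha)$,
$t=a+\gamma/\beta$, and
\[
  A=\begin{bmatrix}a&t\\ t&2t^2/a\end{bmatrix},
  \qquad \bm b=(\alpha A-I)^{-1}\bm e_1 .
\]
The matrix $A$ is positive-definite since $a>0$ and $\det A=t^2>0$. The vector
$\bm b$ exists since $t\ge a$ gives
$\det(\alpha A-I)=-\tfrac12(t^2/a^2-1)-\alpha^2t^2<0$. Now $\bm r_0=\bm e_1$ and
$\bm r_1=-(t/a)\bm e_2\neq\bm0$. Write $\bm z=c\,\bm e_1$. As
$WA\bm e_1=\beta t\,(1,1)\T$, the entries of $\bm u=\bm r_1-cA\bm e_1$ sum to zero,
so $\bm u=ca\,(-1,1)\T$. Therefore $\alpha\|\bm u\|^2=c^2a=\|\bm z\|_A^2$ and
$\theta_1=0$.

(d) Assume $\bm b\ne\bm0$, as otherwise no step is taken. Let $n$ be the largest
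dimension that $K_d$ attains as $\alpha$ varies in $\bm r_0=(\alpha A-I)\bm b$. The
Gram determinant of $\bm r_0,\dots,A^{n-1}\bm r_0$ is a nonzero polynomial in
$\alpha$, and away from its zeros CG takes exactly $n$ steps. For such $\alpha$ and
$i<n$, define $\theta_i$ from the CG residual by Eq.~\eqref{eq:theta}. The vectors
$\bm r_i,\bm z,\bm u$ are obtained by solving nonsingular linear systems whose
entries are rational in $\alpha$, so $\theta_i$ is a rational function of $\alpha$.
It is negative for $\alpha<0$ and hence has finitely many zeros.
\end{proof}

The case $\alpha=\tfrac12$, $\beta=1$, $\gamma=0$ of (c) can be checked by hand:
\[
  A=\begin{bmatrix}1&1\\1&2\end{bmatrix},\quad
  \bm b=\begin{bmatrix}0\\2\end{bmatrix},\quad
  \bm x_1=\begin{bmatrix}-1\\1\end{bmatrix},\quad
  \bm r_1=\begin{bmatrix}0\\-1\end{bmatrix},\quad
  H_1=\begin{bmatrix}1&0\\0&0\end{bmatrix}.
\]
Here $\bm d_2=-H_1\bm r_1=\bm0$, whereas the second step of CG reaches
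$\bm x^*=(-2,2)\T$.

\section{Discussion}

Both arguments ask which parts of $H$ are independent of which, and neither needs a
formula for the posterior. With left-multiplied information, everything that MBI
observes beyond the data of SBI is independent of the solution. This gives the
equivalence theorem in full. With a symmetric prior, the block of $H$ that is
$W$-orthogonal to the observed vectors keeps its prior mean. This confines the
search directions to the Krylov spaces and gives the correspondence with CG. The
correspondence holds for every system precisely when $\alpha<0$ or $\beta=0$. It
thus holds for the prior of \citet{Hennig2015}, and also for the priors with
$\gamma=0$, which do not involve $A^{-1}$, provided that $\alpha$ is negative.

As in the original results, search directions are treated as fixed when
conditioning. The miscalibration that arises when they depend on the solution
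\citep[see][for a recent account]{Hegde2026} is not addressed here.

\end{document}
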